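# Sharp Age of Information Guarantees for Probabilistic Preemption in Correlated Systems with Poisson Arrivals and Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Poisson sensors that share one exponential server and whose packets may each describe several processes. Erbayat, Maatouk, Zou and Subramaniam proposed to run such a system without a buffer, using one preemption probability per sensor. We determine the worst-case loss of this strategy in Age of Information (AoI). The benchmark is the best causal policy, which may use buffers and the current ages, and which learns the sensor of a packet on arrival and its content on delivery. For every correlation matrix, preemption probabilities obtained from a convex program achieve at most $1/(1-\ln 2)\approx 3.259$ times the optimal average AoI. No smaller constant is possible for any choice of the probabilities. If every process is observed by only one sensor, the sharp constant is $3$. We then let the probabilities depend also on the sensor in service. Against causal bufferless policies, the sharp factor becomes $2$, up to an additive mean service time. We obtain the three sharp constants for every moment of the age of order $p\ge1$.

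## I. Introduction

The Age of Information (AoI) of a monitored process is the age of the freshest sample of it that the monitor holds [2]. When several sensors share a server, preemption is a simple way to keep these ages small. The AoI has been computed for multi-source queues that always preempt [3] or preempt with fixed probabilities [4], [5], and optimal preemption has been studied for a single source [6].

A second line of work treats correlated systems, in which one packet can refresh several processes and one process can be refreshed by several sensors [7]–[9]. Erbayat et al. [1] brought preemption into this setting. They assigned a preemption probability to each sensor, derived the average AoI in closed form, and optimized the probabilities as a sum of linear ratios. They left for future work the case in which the probability depends also on the sensor in service.

Their analysis compares preemption probabilities with one another. It does not tell a designer how much is lost by using them in place of a scheduler that stores packets and tracks every age. Guarantees of that kind are known in neighboring models. Tripathi and Modiano [8] obtain a factor $2$ for correlated sources in slotted time, when fresh updates are always available. For uncorrelated sources with random arrivals, Kadota and Modiano [10] obtain a factor $4$ in slotted time. Saurav and Vaze [11] allow source-dependent service times and transmission costs. For uncorrelated Poisson sources, they obtain $4$ against non-preemptive policies that know the arrival times, and $6$ against preemptive ones when service is exponential.

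We know of no earlier constant-factor guarantee that combines correlation with random arrivals. The combination creates a new effect: a scheduler can rely on the random updates of one sensor and use a second sensor only to fill their long gaps. The throughput bounds of [8], [10], [11] do not give the exact value of this ability.

We determine that value for the model of [1], with Poisson arrivals and a common exponential service rate. The benchmark policies see the content of a packet only on delivery, which is no restriction for binary correlation matrices. Our contributions are as follows:

- We derive a lower bound on every moment of the age under any causal policy. It charges some sensors for their arrival rates and the others for their throughputs.
- We show that every causal policy, buffered or not, is matched by sensor-dependent preemption within a factor $1/(1-\ln2)$ in average AoI, for all processes at once. The constant is sharp already with two sensors per process. With one sensor per process, the sharp constant is $3$.
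- For the pairwise rule deferred in [1], we prove a sharp factor $2$ against causal bufferless policies, with an additive mean service time. In all three cases a single convex program gives probabilities that meet the guarantee for the weighted AoI.

## II. System Model

There are $N$ sensors and $M$ processes. Sensor $i$ generates packets as an independent Poisson process of rate $\lambda_i>0$, and $\lambda_C=\sum_i\lambda_i$. A packet of sensor $i$ is *informative* for process $j$ with probability $c_{ij}$. Contents are independent across packets and independent of everything else. Every column of the correlation matrix $\mathbf C=(c_{ij})$ is nonzero.

Service times are exponential with rate $\mu$. Equivalently, an independent Poisson clock *ticks* at rate $\mu$, and each tick delivers the packet in service, if there is one. The interval between two consecutive ticks is a *frame*. The age $\Delta_j(t)$ is $t$ minus the latest generation time of a delivered packet informative for $j$. The system starts empty, with all ages zero.

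We compare four classes of policies, each contained in the one before it.

1. **Causal policies, $\Pi$.** At any time, the policy may idle or serve any packet that has arrived and has not been delivered. It may use past arrival times and their sensors, past ticks, the contents of delivered packets, and private randomness. In particular, it knows all ages.
2. **Bufferless causal policies, $\Pi_0$.** A packet can enter service only at its arrival, and is lost if it is removed.
3. **Preemption matrices $\mathbf R=(r_{ik})\in[0,1]^{N\times N}$.** An arrival at an idle server is admitted. An arrival from sensor $i$ that finds a packet of sensor $k$ in service preempts it with probability $r_{ik}$, and is dropped otherwise. For uncorrelated sources this is the rule of [4].
4. **Preemption vectors $\mathbf r\in[0,1]^N$.** These are the matrices with $r_{ik}=r_i$, that is, the strategies of [1].

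For a vector, we write as in [1]
$$\tilde\lambda_j=\sum_i c_{ij}r_i\lambda_i,\qquad \tilde\lambda_C=\sum_i r_i\lambda_i .$$

Fix a real $p\ge1$ and positive weights $w_j$ that sum to one. For a policy $\pi$, define
$$\Delta_{j,p}^{\pi}=\Big(\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathbb E\,\Delta_j(t)^p\,dt\Big)^{1/p},\qquad J_p(\pi)=\Big(\sum_j w_j(\Delta^\pi_{j,p})^p\Big)^{1/p}.$$
For $p=1$ and equal weights, $MJ_1$ is the sum AoI of [1]. Let $J_p^*$ and $J_p^0$ be the infima of $J_p$ over $\Pi$ and $\Pi_0$, so that $J_p^*\le J_p^0$.

Let $y_i(\tau)$ be the expected number of deliveries from sensor $i$ in $[0,\tau]$, divided by $\tau$. A *throughput vector* $\mathbf y$ of $\pi$ is any limit point of $\mathbf y(\tau)$ as $\tau\to\infty$. Since each delivery uses a tick, such a vector exists and satisfies
$$\sum_i y_i\le\mu. \tag{1}$$
We put $\hat y_j=\sum_i c_{ij}y_i$ and use the convention $1/0=\infty$.

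## III. Age of Information Analysis

Our results involve the constants
$$\gamma_p=\Gamma(p+1)^{1/p},\quad \kappa_p=\Gamma(p+2)^{1/p},\quad \ell_p=\Big(2\int_0^{\ln2}x^pe^{-x}dx\Big)^{1/p},\quad \rho_p=\frac{\gamma_p}{\ell_p}.$$
Here $\gamma_p$ is the $L^p$ norm of a unit exponential variable, and $\ell_p$ is the norm of the same variable conditioned to lie below its median. We also define
$$W(z)=\int_0^z\Big(\ln\frac{2}{1+s}\Big)^{p-1}ds,\qquad \beta_p=\frac{\int_0^1W(z)(1+z)^{-2}dz}{\int_0^1zW(z)(1+z)^{-2}dz}.$$
For the average age,
$$\gamma_1=1,\qquad \kappa_1=2,\qquad \rho_1=\frac1{1-\ln2},\qquad \beta_1=\frac{\ln2-1/2}{3/2-2\ln2}.$$

We first bound the age of an arbitrary causal policy from below. The sensors are split into two sets. Packets from the first set are treated as delivered on arrival, and packets from the second are treated as perfectly fresh on delivery.

**Lemma 1.** *Let $\pi\in\Pi$ have throughput vector $\mathbf y$. Fix a process $j$ and any set $H$ of sensors, and put*
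$$u=\sum_{i\in H}c_{ij}\lambda_i,\qquad v=\sum_{i\notin H}c_{ij}y_i .$$
*Then*
$$\Delta^\pi_{j,p}\ \ge\ \Phi_p(u,v):=\Big[\int_0^1\Big(\int_s^1\frac{dz}{uz+v}\Big)^p ds\Big]^{1/p}\ \ge\ \frac{\ell_p(1+\beta_p)}{u+\beta_pv}. \tag{2}$$
*Moreover,*
$$\Phi_p(u,0)=\frac{\gamma_p}{u},\qquad \Phi_p(0,v)=\frac{\gamma_p}{\kappa_pv}, \tag{3}$$
*and*
$$\Delta^\pi_{j,1}\ge\frac1{2\hat y_j}+\frac{\hat y_j}{2\mu^2}. \tag{4}$$

*Proof.* The proof counts level crossings of the age, a method used for AoI distributions in [12]. See Appendix A. ∎

For $p=1$ and $H=\emptyset$, the first inequality in (2) is the familiar bound $1/(2\hat y_j)$, whose analogues appear in [8], [10], [11]. Correlated systems need the case in which $u$ and $v$ are both positive.

The next lemma describes probabilistic preemption.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is a constant $b=b(\varepsilon,p)$ such that, in every system and for every preemption matrix,*
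$$\frac{(1-\varepsilon)\gamma_p}{\hat y_j}-\frac b\mu\ \le\ \Delta^{\mathbf R}_{j,p}\ \le\ \gamma_p\Big(\frac1{\hat y_j}+\frac1\mu\Big). \tag{5}$$
*For every preemption vector,*
$$\Delta^{\mathbf r}_{j,p}\le\gamma_p\,\frac{\mu+\tilde\lambda_C}{\mu\tilde\lambda_j}, \tag{6}$$
$$y_i=\frac{\mu\lambda_i(\mu+\lambda_Cr_i)}{(\mu+\lambda_C)(\mu+\tilde\lambda_C)}. \tag{7}$$

*Proof.* Every tick empties the server, so the frames are independent and can be read backward in time. See Appendix B. ∎

## IV. Average Age Optimization

We now compare probabilistic preemption with the optimal causal policy. For a budget $\beta>0$, consider the convex program
$$\min_{\mathbf r\in[0,1]^N}\ \sum_{j=1}^M w_j\tilde\lambda_j^{-p}\qquad\text{subject to}\quad \tilde\lambda_C\le\beta\mu. \tag{8}$$
Marking arrivals with probabilities chosen by a convex program is also the approach of [11]. Here the budget can be chosen, independently of the system, so that the resulting guarantee is the best possible.

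**Theorem 1.** *(a) In every system, for every $\pi\in\Pi$ there is a preemption vector $\mathbf r$ such that*
$$\Delta^{\mathbf r}_{j,p}\le\rho_p\,\Delta^\pi_{j,p}\qquad\text{for all } j.$$
*Every minimizer of (8) with $\beta=\beta_p$ satisfies $J_p(\mathbf r)\le\rho_pJ_p^*$.*

*(b) There is a sequence of systems with equal weights, binary correlation matrices and exactly two sensors per process, along which $\mu J_p^0\to\infty$ and $\inf_{\mathbf r}J_p(\mathbf r)/J_p^0\to\rho_p$.*

*Proof.* Let $\mathbf y$ be a throughput vector of $\pi$. Set
$$r_i=\min\{1,\beta_py_i/\lambda_i\},\qquad H=\{i:r_i=1\}.$$
By (1), $\mathbf r$ is feasible in (8). For this choice of $H$ we have $u+\beta_pv=\tilde\lambda_j$, so Lemma 1 gives
$$\Delta^\pi_{j,p}\ge \ell_p(1+\beta_p)/\tilde\lambda_j. \tag{9}$$
By (6), every vector feasible in (8) satisfies
$$\Delta^{\mathbf r}_{j,p}\le\gamma_p(1+\beta_p)/\tilde\lambda_j. \tag{10}$$
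Together these prove the first claim.

Let $V$ be the optimal value of (8). Then (9) gives $J_p(\pi)\ge\ell_p(1+\beta_p)V^{1/p}$ for every $\pi$. For a minimizer, (10) gives $J_p(\mathbf r)\le\gamma_p(1+\beta_p)V^{1/p}$. This proves (a). Part (b) is proved in Appendix C. ∎

Part (b) applies to the exactly optimal probabilities sought in [1], and the policy that outperforms them needs no buffer. Since $\mu J_p^0\to\infty$, the factor cannot be lowered by allowing an additive multiple of $1/\mu$.

The construction relies on a process being observed by two sensors. Without such overlap, the constant is different.

**Theorem 2.** *(a) Suppose that every column of $\mathbf C$ has exactly one nonzero entry. Then Theorem 1(a) holds with $1+\kappa_p$ in place of $\rho_p$ and with budget $\beta=\kappa_p$.*

*(b) There is a sequence of systems with equal weights and identity correlation matrices, along which $\mu J_p^0\to\infty$ and $\inf_{\mathbf r}J_p(\mathbf r)/J_p^0\to1+\kappa_p$.*

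*Proof.* Set $r_i=\min\{1,\kappa_py_i/\lambda_i\}$, and let $i$ be the sensor that observes $j$. Apply (2) and (3) with $H=\{i\}$ if $r_i=1$, and with $H=\emptyset$ otherwise. In both cases $\Delta^\pi_{j,p}\ge\gamma_p/\tilde\lambda_j$.

By (1), $\tilde\lambda_C\le\kappa_p\mu$. By (6), every vector within this budget has $\Delta^{\mathbf r}_{j,p}\le\gamma_p(1+\kappa_p)/\tilde\lambda_j$. Part (a) follows as in Theorem 1. Part (b) is proved in Appendix D. ∎

We turn to preemption matrices. Let $q_0$ represent the probability that the server is idle, and $q_k$ the probability that it serves sensor $k$. Let $f_{ik}$ represent the rate at which sensor $i$ preempts sensor $k$. Consider the convex program
$$\begin{aligned}
\min\ \ &\sum_j w_j\Big(\mu\sum_i c_{ij}q_i\Big)^{-p}\\
\text{subject to}\ \ &\mathbf q\ge0,\qquad \sum_{k=0}^Nq_k=1,\qquad 0\le f_{ik}\le\lambda_iq_k\quad(1\le i,k\le N),\\
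&\lambda_iq_0+\sum_{k=1}^N f_{ik}=\mu q_i+\sum_{k=1}^N f_{ki}\quad(1\le i\le N).
\end{aligned}\tag{11}$$

**Theorem 3.** *(a) In every system, for every bufferless policy $\pi\in\Pi_0$ there is a preemption matrix $\mathbf R$ such that, for all $j$,*
$$\Delta^{\mathbf R}_{j,p}\le\kappa_p\Delta^\pi_{j,p}+\frac{\gamma_p}{\mu}\qquad\text{and}\qquad \Delta^{\mathbf R}_{j,1}\le(1+\sqrt2)\,\Delta^\pi_{j,1}.$$
*For every minimizer of (11), the matrix $r_{ik}=f_{ik}/(\lambda_iq_k)$ satisfies $J_p(\mathbf R)\le\kappa_pJ_p^0+\gamma_p/\mu$.*

*(b) There is a sequence of systems with equal weights and identity correlation matrices, along which $\mu J_p^0\to\infty$ and $\inf_{\mathbf R}J_p(\mathbf R)/J_p^0\to\kappa_p$.*

*Proof.* A preemption matrix can match or exceed all the throughputs of any bufferless policy. Appendix E shows this by the occupation-measure method for Markov decision processes [14] and deduces (a). Part (b) is proved in Appendix D. ∎

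## V. Numerical Results

For integer $p$, integration by parts gives
$$\rho_p=\Big(2-\sum_{k=0}^p\frac{(\ln2)^k}{k!}\Big)^{-1/p}.$$
The table evaluates the sharp factors from their closed forms. No simulation is involved.

| Strategy | Systems | Benchmark | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|---|
| Vector | any $\mathbf C$ | $\Pi$ or $\Pi_0$ | 3.259 | 3.874 | 4.480 |
| Vector | one sensor per process | $\Pi$ or $\Pi_0$ | 3 | 3.449 | 3.884 |
| Matrix, with additive $\gamma_p/\mu$ | any $\mathbf C$ | $\Pi_0$ | 2 | 2.449 | 2.884 |

The first two rows show the effect of overlapping observations on sensor-dependent preemption. The third row shows no such effect, since its worst case already occurs for identity matrices.

For the average age, $\beta_1\approx1.699$. Thus the best worst-case guarantee for vectors is attained by capping the total rate of preempting packets at about $1.7\mu$, whatever the number of sensors and the correlation matrix.

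## VI. Conclusion

We determined the worst-case performance of probabilistic preemption for correlated Poisson sensors that share an exponential server. For the average age, one probability per sensor loses a sharp factor $1/(1-\ln2)$ against causal policies, and a sharp factor $3$ when each process has one sensor. One probability per pair of sensors loses a sharp factor $2$ against bufferless causal policies, up to an additive $1/\mu$. We have not determined whether that additive term can be removed, or what the sharp factor for matrices is against buffered policies.

## References

[1] E. Erbayat, A. Maatouk, P. Zou, and S. Subramaniam, "Age of information optimization with preemption strategies for correlated systems," arXiv:2502.07934, 2025.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?," in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

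[4] O. Dogan and N. Akar, "The multi-source preemptive M/PH/1/1 queue with packet errors: Exact distribution of the age of information and its peak," arXiv:2007.11656, 2020.

[5] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "Multi-source M/G/1/1 queues with probabilistic preemption," arXiv:2512.03241, 2025.

[6] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[7] A. E. Kalør and P. Popovski, "Minimizing the age of information from sensors with common observations," *IEEE Wireless Commun. Lett.*, vol. 8, no. 5, 2019.

[8] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," in *Proc. ACM MobiHoc*, 2022.

[9] E. Erbayat, A. Maatouk, P. Zou, and S. Subramaniam, "Age of information optimization and state error analysis for correlated multi-process multi-sensor systems," in *Proc. ACM MobiHoc*, 2024.

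[10] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019.

[11] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953, 2022.

[12] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

[13] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[14] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

## Appendix A

In all appendices, time is scaled so that $\mu=1$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. This appendix proves Lemma 1.

**A smaller age process.** Call an instant a *reset* if it is one of the following:

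- time $0$;
- the arrival of a packet from $H$ that is informative for $j$;
- the delivery of a packet from outside $H$ that is informative for $j$.

Let $A(t)$ be the time since the last reset. Every delivered informative packet causes a reset at its generation or at its delivery. Hence $\Delta_j(t)\ge A(t)$.

Fix $\tau>0$, and let $I_1,I_2,\dots$ be the lengths of the intervals into which the resets cut $[0,\tau]$. Define
$$Q(x)=\frac1\tau\int_0^\tau\mathbb P(A(t)>x)\,dt=\frac1\tau\,\mathbb E\sum_k(I_k-x)^+.$$
Then $Q$ is Lipschitz, $Q(0)=1$, $Q(\tau)=0$, and $-\tau Q'(x)=\mathbb E\,\#\{k:I_k>x\}$ for almost every $x$.

**Counting the long intervals.** An interval longer than $x$ ends in one of three ways.

First, it may end at an informative arrival from $H$ that finds $A(t-)>x$. These arrivals are Poisson of rate $u$ in the filtration generated by the arrivals, their contents, the ticks and the private randomness. The process $A$ is adapted to this filtration because $\pi$ is causal. By the compensation formula, the expected number of such endings is $u\tau Q(x)$.

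Second, it may end at an informative delivery from outside $H$. Whether a packet is delivered by time $\tau$ does not depend on its own content. So the expected number of these deliveries is $\tau\sum_{i\notin H}c_{ij}y_i(\tau)$.

Third, one interval ends at $\tau$.

With $v_\tau=\sum_{i\notin H}c_{ij}y_i(\tau)+1/\tau$, we conclude that
$$-Q'(x)\le uQ(x)+v_\tau\quad\text{for almost every }x. \tag{12}$$

Let $\xi_\tau(s)=\int_s^1(uz+v_\tau)^{-1}dz$. By (12), the function $x\mapsto\xi_\tau(Q(x))$ has derivative at most $1$ and vanishes at $0$, so $\xi_\tau(Q(x))\le x$. As $\xi_\tau$ is strictly decreasing, $x<\xi_\tau(s)$ implies $Q(x)>s$. Therefore
$$\frac1\tau\int_0^\tau\mathbb EA(t)^pdt=\int_0^1\!\!\int_0^\infty px^{p-1}\mathbf 1\{Q(x)>s\}\,dx\,ds\ge\int_0^1\xi_\tau(s)^pds.$$
Let $\tau\to\infty$ along a sequence with $\mathbf y(\tau)\to\mathbf y$. Fatou's lemma gives the first inequality in (2).

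**The second inequality.** Assume $u+v>0$, since otherwise both sides are infinite. Put
$$\xi(s)=\int_s^1\frac{dz}{uz+v},\qquad \xi_0(s)=\ln\frac2{1+s}.$$
Thus $\xi_0$ is $\xi$ at $u=v=1$. The substitution $s=2e^{-x}-1$ shows that $\int_0^1\xi_0^p\,ds=\ell_p^p$. By Hölder's inequality and Fubini's theorem,
$$\ell_p^{p-1}\Phi_p(u,v)\ge\int_0^1\xi\,\xi_0^{p-1}ds=\int_0^1\frac{W(z)}{uz+v}\,dz. \tag{13}$$
At $u=v=1$, the identity in (13) gives $\int_0^1W(z)(1+z)^{-1}dz=\ell_p^p$. Hence the numerator and denominator of $\beta_p$ sum to $\ell_p^p$. By the Cauchy–Schwarz inequality,
$$\ell_p^{2p}\le\int_0^1\frac{W(z)\,dz}{uz+v}\int_0^1\frac{(uz+v)W(z)}{(1+z)^2}\,dz=\ell_p^p\,\frac{u+\beta_pv}{1+\beta_p}\int_0^1\frac{W(z)\,dz}{uz+v}.$$
Combining this with (13) completes the proof of (2).

**The remaining claims.** When $v=0$ we have $\xi(s)=u^{-1}\ln(1/s)$. When $u=0$ we have $\xi(s)=(1-s)/v$. Since $\gamma_p/\kappa_p=(p+1)^{-1/p}$, this gives (3).

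For (4), take $H=\emptyset$, so that $v=\hat y_j\le1$. Every reset after time $0$ is now a tick. The compensation formula for the ticks gives $-Q'\le Q+1/\tau$, in addition to (12). Thus
$$\int_0^\infty Q(x)\,dx\ge\int_0^\infty\frac{Q\,(-Q')}{\min\{Q+1/\tau,v_\tau\}}\,dx=\int_0^1\frac{z\,dz}{\min\{z+1/\tau,v_\tau\}}.$$
By Fatou's lemma, $\Delta^\pi_{j,1}\ge v+(1-v^2)/(2v)$, which is (4). ∎

## Appendix B

We prove Lemma 2.

**A moment bound.** We use a standard fact from reliability theory [13], whose proof is short. Suppose $S>0$ and $\mathbb E[S-x\mid S>x]\le m$ for all $x\ge0$. Then
$$\|S\|_p\le\gamma_pm. \tag{14}$$
Indeed, $F(x)=\mathbb E(S-x)^+$ satisfies $F(0)\le m$ and $F\le-mF'$, so $F(x)\le me^{-x/m}$. The case $p=1$ is $F(0)\le m$. For $p>1$,
$$\mathbb ES^p=p(p-1)\int_0^\infty x^{p-2}F(x)\,dx\le\Gamma(p+1)m^p .$$

**Frames.** Fix a matrix $\mathbf R$. Extend the arrivals, contents, coin flips and ticks to negative times. Each tick empties the server, so the frames of the extended system are independent and identically distributed. After the first positive tick $t_1$, the extended and original systems make the same deliveries.

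Call a frame a *hit* if it ends with a delivery informative for $j$. Since ticks have rate one, a frame is a hit with probability $\hat y_j$.

Fix $t$. Let $X_0$ be the time since the last tick, and let $X_1,X_2,\dots$ be the lengths of the earlier frames in backward order. These are independent unit exponential variables. Let $S_k=X_0+\dots+X_{k-1}$, and let $G\ge1$ be the index of the first hit. Then $G$ is geometric with parameter $\hat y_j$, though it need not be independent of the $X_k$. The last hit occupies $[t-S_{G+1},t-S_G]$. Since also $\Delta_j(t)\le t$,
$$\min\{S_G,\,t-t_1\}\le\Delta_j(t)\le S_{G+1}. \tag{15}$$

**Upper bound in (5).** The event $S_{G+1}>x$ says that no frame contained in $[t-x,t]$ is a hit, and it depends only on that interval. Given this event, the time back from $t-x$ to the preceding tick has mean $1$. By Wald's identity, the further time back to the start of an earlier hit has mean $1/\hat y_j$. So (14) applies with $m=1+1/\hat y_j$.

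**Lower bound in (5).** Let $Z=\sup_{k\ge0}\{(1-\varepsilon)k-S_k\}$. Its law depends only on $\varepsilon$, and a Chernoff bound shows that it has an exponential tail. On every sample path, $S_G\ge(1-\varepsilon)G-Z$.

The variable $G$ has the law of the ceiling of an exponential variable of rate $-\ln(1-\hat y_j)$, and this rate is at most $\hat y_j/(1-\hat y_j)$. Hence
$$\|S_G\|_p\ge(1-\varepsilon)\gamma_p(1/\hat y_j-1)-\|Z\|_p.$$
The law of $S_G$ does not depend on $t$. Letting $t\to\infty$ in (15) proves the claim with $b=\gamma_p+\|Z\|_p$.

**Proof of (6).** We prove a slightly more general statement, which is used again below. Suppose that each arrival is independently *marked*, with a probability depending on its sensor. Suppose that a marked packet always enters service and can be displaced only by another marked packet. Let marked packets have rate $\alpha$, and let those informative for $j$ have rate $\alpha_j>0$. Then
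$$\|\Delta_j(t)\|_p\le\gamma_p(1+\alpha)/\alpha_j\qquad\text{for all }t\ge0,\ p\ge1. \tag{16}$$

To see this, read the ticks and marked arrivals backward from $t$. Stop at the first informative marked arrival that is read immediately after a tick, and let $S$ be the time elapsed. If $S\le t$, that packet was delivered by time $t$. So $\Delta_j(t)\le S$ in all cases.

The backward reading is a Markov chain with two transient states. It is in state $1$ if the last event read was a tick, and in state $0$ otherwise. The mean times to stop satisfy
$$m_0=1+m_1,\qquad \alpha m_1=1+(\alpha-\alpha_j)m_0.$$
Thus $m_1<m_0=(1+\alpha)/\alpha_j$, the value known for the always-preempt queue [3]. Now (14) gives (16).

For a vector $\mathbf r$, flip the preemption coin for every arrival, even at an idle server, and mark the arrival if the coin succeeds. Then (16) is (6).

**Proof of (7).** The server is idle with stationary probability $q_0=1/(1+\lambda_C)$. It serves sensor $i$ with probability $y_i$, and the balance equation for that state is
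$$y_i(1+\tilde\lambda_C)=\lambda_iq_0+\lambda_ir_i(1-q_0).$$
This is (7). ∎

We record two consequences for later use. From (7),
$$y_i\le\frac{\lambda_i}{1+\tilde\lambda_C}\qquad\text{and}\qquad y_i\le\frac{r_i\lambda_i+\lambda_i/\lambda_C}{1+\tilde\lambda_C}. \tag{17}$$
From (5) and Minkowski's inequality,
$$J_p(\mathbf R)\ge(1-\varepsilon)\gamma_p\Big(\sum_jw_j\hat y_j^{-p}\Big)^{1/p}-b(\varepsilon,p). \tag{18}$$

## Appendix C

We prove Theorem 1(b). All asymptotic notation refers to $n\to\infty$.

**The system.** There are $M=n^2$ processes of equal weight, divided into $n$ groups of size $n$. Each group has a *shared* sensor of rate $1/M$, whose packets are informative for exactly that group. Each process also has a *dedicated* sensor that observes only that process. The dedicated sensor of process $1$ has rate $M^5$, and every other dedicated sensor has rate $M^3$.

**Every vector has a large age.** By the first bound in (17), the shared sensors contribute at most $1/(1+\tilde\lambda_C)$ to $\sum_j\hat y_j$. By the second bound, the dedicated sensors of processes $2,\dots,M$ contribute at most $(\tilde\lambda_C+1/M)/(1+\tilde\lambda_C)$. Hence, for every $\mathbf r$,
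$$\sum_{j\ge2}\hat y_j\le1+1/M.$$
By convexity, $\sum_{j\ge2}\hat y_j^{-p}\ge(M-1)^{p+1}(1+1/M)^{-p}$. Since $\varepsilon$ in (18) is arbitrary,
$$\inf_{\mathbf r}J_p(\mathbf r)\ge(1-o(1))\,\gamma_pM. \tag{19}$$

**A policy that fills the long gaps.** Fix $\delta\in(0,1)$, and put $T=(\ln2+\delta)M$ and $d=\delta M$.

Each group $g$ has a timer $V_g(t)$ that grows at unit rate. It returns to zero at every arrival from the group's shared sensor, and also on reaching $T$. In the second case the group issues a *request*. The timer is the age of a renewal process, and its stationary density is
$$\frac{e^{-x/M}}{M(1-e^{-T/M})},\qquad 0\le x<T. \tag{20}$$
The policy draws the initial timer values independently from this density. The timers are then independent and stationary, and each issues requests at rate
$$\nu=\frac1{M(e^{T/M}-1)}=\frac1{M(2e^\delta-1)}.$$

Divide time into epochs of length $d$. The policy keeps a list, initially empty. At the start of each epoch, it replaces the list by all processes whose group issued a request in the previous epoch. It acts as follows:

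- A packet from a shared sensor always enters service.
- A packet from the dedicated sensor of the first listed process enters service unless a shared packet is in service.
- All other packets are dropped.

The first process leaves the list when a packet of its dedicated sensor, generated in the current epoch, is delivered. This policy belongs to $\Pi_0$.

**Lists are cleared with high probability.** Since $d<T$, a group issues at most one request per epoch. The initial length of a list is therefore $n$ times a $\mathrm{Binomial}(n,\nu d)$ variable. Its mean is $d/(2e^\delta-1)$, and its variance is at most $n^3=o(M^2)$.

Call a frame *good* if it contains no shared arrival and at least one arrival from every dedicated sensor. A good frame inside an epoch removes one process from a nonempty list. The number of frames inside an epoch is $d+o(M)$ in probability. The expected number that contain a shared arrival is at most $d/n$. The expected number that miss some dedicated sensor is at most $dM/(1+M^3)$.

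So an epoch contains $d+o(M)$ good frames in probability. As $2e^\delta-1>1$, each list is cleared within its epoch with probability $1-o(1)$, uniformly over epochs.

**The age follows the timer.** Fix a process $j$ in group $g$ and a time $t>T+2d$. Let $I=[t-2d-T,\,t-2d]$. Let $E$ be the event that both of the following hold:

- for every epoch that meets $I$, the list of the next epoch is cleared;
- every packet that the shared sensor of $g$ generates in $I$ is delivered within time $2d$.

The interval $I$ meets at most $T/d+2$ epochs, a number independent of $n$. Shared packets have total rate $1/n$, so a given one fails to be delivered within time $2d$ with probability at most $1/n+e^{-2d}$. The shared sensor of $g$ generates $T/M$ packets in $I$ on average. Thus $\mathbb P(E^c)=o(1)$, uniformly in $t$ and $j$.

The timer returned to zero at time $\sigma=t-2d-V_g(t-2d)\in I$, because of either a shared arrival or a request. In both cases, on $E$, a packet informative for $j$ and generated no earlier than $\sigma$ is delivered by time $\sigma+2d\le t$. Therefore
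$$\Delta_j(t)\le V_g(t-2d)+2d\qquad\text{on }E.$$

To handle $E^c$, apply (16) with the shared packets marked. It gives $\|\Delta_j(t)\|_{2p}\le\gamma_{2p}(1+1/n)M$. By the Cauchy–Schwarz inequality, $\|\Delta_j(t)\mathbf 1_{E^c}\|_p=o(M)$. Hence
$$J_p^0\le\|V_g(0)\|_p+2\delta M+o(M).$$

By (20), $V_g(0)/M$ is a unit exponential variable conditioned to be less than $\ln2+\delta$. Its $L^p$ norm tends to $\ell_p$ as $\delta\to0$. Thus $\limsup_nJ_p^0/M\le\ell_p$.

With (19), this shows that the ratio $\inf_{\mathbf r}J_p(\mathbf r)/J_p^0$ has lower limit at least $\rho_p$. Theorem 1(a) bounds the ratio by $\rho_p$, so it converges to $\rho_p$. The same bound and (19) give $J_p^0\to\infty$. ∎

## Appendix D

We prove Theorems 2(b) and 3(b). Both use identity correlation matrices and equal weights. There are $n$ *fast* sensors, each of rate at least $n^3$, and possibly one *slow* sensor of rate $a=o(1)$. If the slow sensor is absent, put $a=0$.

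**A cyclic policy.** Slow packets always enter service. One fast sensor is the *target*, and its packets enter service unless a slow packet is being served. All other packets are dropped. Whenever a target packet is delivered, the target moves to the next fast sensor in cyclic order.

Call a frame good if it contains no slow arrival and at least one arrival from every fast sensor. Frames are good independently, with probability
$$\eta\ge1-a-n/(1+n^3)=1-o(1).$$
Every good frame advances the target.

The deliveries of a fast sensor $j$ form a delayed renewal process. Its cycle length $Y$ is at least the duration of $n$ frames, so $\mathbb EY\ge n$. Also, $Y$ is at most the time needed for $n$ good frames. That time is a sum of $n$ independent, identically distributed variables with mean $1/\eta$ and with each moment bounded uniformly for large $n$. The Marcinkiewicz–Zygmund inequality gives $\|Y\|_{p+1}\le n/\eta+O(\sqrt n)$.

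During a cycle, the age is at most the time since the cycle began plus the length $X$ of the frame that ended the previous cycle. This frame is independent of the current cycle. It has the law of a frame conditioned on an event of probability at least $\eta$, so $\|X\|_p\le\gamma_p\eta^{-1/p}$. By the renewal-reward theorem and Minkowski's inequality,
$$\Delta_{j,p}\le\Big(\frac{\mathbb EY^{p+1}}{(p+1)\mathbb EY}\Big)^{1/p}+\|X\|_p\le(1+o(1))\frac{\gamma_p}{\kappa_p}\,n. \tag{21}$$
By (16), the slow process, if present, has $\Delta_{j,p}\le\gamma_p(1+a)/a$.

**Proof of Theorem 3(b).** Take $n$ fast sensors and no slow sensor. Every matrix has $\sum_j\hat y_j\le1$. Convexity and (18) give $\inf_{\mathbf R}J_p(\mathbf R)\ge(1-o(1))\gamma_pn$. By (21), the ratio of this quantity to $J_p^0$ has lower limit at least $\kappa_p$. Theorem 3(a) then shows that $J_p^0\to\infty$ and that the ratio converges to $\kappa_p$.

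**Proof of Theorem 2(b).** Give fast sensor $1$ the rate $n^5$ and the other fast sensors the rate $n^3$. Label the slow sensor $0$, and give it the rate $a=(\kappa_p/n)^{(p+1)/p}$. The cyclic policy yields
$$(n+1)(J_p^0)^p\le(1+o(1))\,\gamma_p^p\,(n/\kappa_p)^{p+1}(1+\kappa_p). \tag{22}$$

For any vector, (17) gives
$$\frac{y_0}{a}+\sum_{j=2}^ny_j\le\frac{1+\tilde\lambda_C+1/n}{1+\tilde\lambda_C}\le1+\frac1n.$$
We use Hölder's inequality in the form
$$\sum_k\theta_k^{p+1}z_k^{-p}\ge\Big(\sum_k\theta_k\Big)^{p+1}\Big(\sum_kz_k\Big)^{-p}.$$
Take $(\theta_0,z_0)=(n/\kappa_p,\,y_0/a)$, and $(\theta_j,z_j)=(1,y_j)$ for $2\le j\le n$. Since $a^{-p}=\theta_0^{p+1}$, we obtain
$$y_0^{-p}+\sum_{j=2}^ny_j^{-p}\ge\frac{(n/\kappa_p+n-1)^{p+1}}{(1+1/n)^p}=(1-o(1))\,(n/\kappa_p)^{p+1}(1+\kappa_p)^{p+1}.$$

By (18) and (22), $\inf_{\mathbf r}J_p(\mathbf r)\to\infty$, and its ratio to $J_p^0$ has lower limit at least $1+\kappa_p$. Theorem 2(a) gives the matching upper bound and shows that $J_p^0\to\infty$. ∎

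## Appendix E

We prove Theorem 3(a).

**A feasible point gives a matrix.** Let $(\mathbf q,\mathbf f)$ be feasible in (11). Summing the balance equations gives $\lambda_Cq_0=1-q_0$, so $q_0>0$. If some $q_i$ were zero, then $f_{ki}=0$ for all $k$. The $i$-th balance equation would then have a positive left side and a zero right side. Hence every $q_i$ is positive, and $r_{ik}=f_{ik}/(\lambda_iq_k)$ lies in $[0,1]$.

Under this matrix, the server state is an irreducible Markov chain on $\{0,1,\dots,N\}$. Its balance equations are those of (11), together with $\lambda_Cq_0=1-q_0$. Thus $\mathbf q$ is its stationary distribution, and sensor $i$ has throughput $q_i$.

**A bufferless policy gives a feasible point.** Let $\pi\in\Pi_0$ have throughput vector $\mathbf y$. Define a policy $\pi'$ that simulates $\pi$ and admits every packet that $\pi$ admits. While the simulated server is empty, $\pi'$ keeps any packet it holds, and otherwise admits the next arrival. The extra deliveries are hidden from $\pi$.

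Whenever the simulated server is busy, the two servers hold the same packet. So $\pi'$ delivers every packet that $\pi$ delivers. Moreover, $\pi'$ admits every arrival at an idle server, and its packets leave only by delivery or preemption.

Under $\pi'$, let $q_k(\tau)$ be the expected fraction of $[0,\tau]$ spent in server state $k$. Let $\tau f_{ik}(\tau)$ be the expected number of times sensor $i$ preempts sensor $k$. By the compensation formula:

- $f_{ik}(\tau)\le\lambda_iq_k(\tau)$;
- sensor $i$ enters an idle server at average rate $\lambda_iq_0(\tau)$;
- sensor $i$ is delivered at average rate $q_i(\tau)$.

The numbers of packets of sensor $i$ that enter and leave the server differ by at most one. So the balance equations of (11) hold up to an error $1/\tau$.

Take a sequence $\tau\to\infty$ along which $\mathbf y(\tau)\to\mathbf y$ and these bounded averages converge. The limit $(\mathbf q,\mathbf f)$ is feasible in (11), and $q_i\ge y_i$ for all $i$.

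**Comparison of the ages.** Let $\mathbf R$ be the matrix of this feasible point. Put $\hat q_j=\sum_ic_{ij}q_i$, so that $\hat q_j\ge\hat y_j$. Lemma 1 with $H=\emptyset$ gives
$$\gamma_p/\hat q_j\le\gamma_p/\hat y_j\le\kappa_p\Delta^\pi_{j,p}. \tag{23}$$
By (5),
$$\Delta^{\mathbf R}_{j,p}\le\gamma_p/\hat q_j+\gamma_p\le\kappa_p\Delta^\pi_{j,p}+\gamma_p.$$

For $p=1$, we may assume $\hat y_j>0$, since otherwise $\Delta^\pi_{j,1}=\infty$. Then (4) and (5) give
$$\frac{\Delta^{\mathbf R}_{j,1}}{\Delta^\pi_{j,1}}\le\frac{2(1+\hat y_j)}{1+\hat y_j^2}\le1+\sqrt2,$$
where the middle expression is largest at $\hat y_j=\sqrt2-1$.

Finally, let $V$ be the optimal value of (11). By (23), $\gamma_pV^{1/p}\le\kappa_pJ_p(\pi)$ for every $\pi\in\Pi_0$. By (5) and Minkowski's inequality, the matrix of a minimizer satisfies
$$J_p(\mathbf R)\le\gamma_pV^{1/p}+\gamma_p\le\kappa_pJ_p^0+\gamma_p.$$
Restoring the time unit turns the additive term into $\gamma_p/\mu$. ∎
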